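# Rank Relaxations without Singular Value Separation: Unique Local Minimizers for Most Gaussian Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known conditions under which rank constrained least squares, or its quadratic envelope relaxation, has a single local minimizer require a gap between singular values $k$ and $k+1$. We show that for Gaussian measurements no gap is needed. The target may have full rank and repeated singular values. We assume instead that the singular values near the cut stand above the noise, and that every tight cluster among them is small compared with the residual energy. The number of measurements is drawn uniformly from $[m_0,2m_0)$, so the result covers most sample sizes rather than each one. For large enough $m_0$ there is then, with high probability, exactly one local minimizer. For an $n\times n$ target with singular values $i^{-\alpha}$, $\alpha>1/2$, large $k\le n/2$, and noise no larger than the discarded tail, $m_0\gg nk\log^3k$ suffices. The proof rests on an inequality, valid for smooth model sets in general, that compares the local minima of the sensing problem with the critical points of a denoising problem.

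## 1 Introduction

Low rank models are usually fitted to data that are not of low rank. The singular values decay gradually, and the user cuts them off at some index $k$ by solving

$$\min_{\operatorname{rank}X\le k}F(X),\qquad F(X)=\|\mathcal AX-b\|^2,\qquad b=\mathcal AX_0+\sigma\xi. \tag{1}$$

Here $X_0\in\mathbb R^{n_1\times n_2}$, the operator $\mathcal A$ takes $m$ linear measurements, and $\xi$ is noise. We write $n=n_1+n_2$. This paper asks whether a local minimizer of (1) is its exact solution when nothing in the data singles out the index $k$.

Under the restricted isometry property (RIP), noise free problems with a rank $k$ target have no spurious local minima [5, 6]. With noise, all local minima lie near the target, and sharp results of this kind are given by McRae and Zhang [7]. Such error bounds do not say that there is only one local minimizer. The uniqueness results that we know of require a small residual or a gap at the cut [1, 3, 8, 9, 10]. In particular, Olsson, Gerosa and Carlsson [1] attach to a stationary point $X$ the matrix $Z=X+\mathcal A^*(b-\mathcal AX)$ and assume

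$$s_{k+1}(Z)<(1-2\delta_{2k})\,s_k(Z), \tag{2}$$

where $s_j(\cdot)$ is the $j$th singular value and $\delta_{2k}$ is the RIP constant.

We remove this assumption for Gaussian measurements (Theorem 3.2). The proof shows that the expected number of local minimizers, averaged over the sample size, is close to one. Its main tool, Theorem 3.1, says that for the purpose of counting, a suitably scaled $Z$ may be treated as $X_0$ plus white noise. The singular values of such a matrix repel each other, and this weak separation is enough.

The link between Gaussian sensing and denoising is familiar from message passing [11] and from Gordon's inequality [12, 13]. These describe errors and optimal values but do not count local minima. Counting by the Kac–Rice formula has been used to detect trivial landscapes in spherical models [14], and to bound the exponential growth rate of the number of critical points of empirical risks [15, 16]. Here the count is needed up to a factor $1+o(1)$.

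Two further ideas are borrowed. Dereziński, Liang and Mahoney [17] observed that a Poisson sample size makes expected determinants exact. Our Lemma A.2 is related to the Wegner and Minami estimates for Gaussian perturbations in [18].

### 1.1 Relaxations

Let $G(j)=g_1+\dots+g_j$ with $0\le g_1\le g_2\le\dots\le\infty$ and $g_1<\infty$, and put $f(X)=G(\operatorname{rank}X)+\|X\|^2$. Unmarked matrix norms are Frobenius norms. The non-separable regularizer of [1, 4] is $\mathcal R_g=f^{**}-\|\cdot\|^2$, and the relaxed objective is

$$\mathcal R_g(X)+\theta^2\|\mathcal AX-b\|^2,\qquad 0<\theta<1/\|\mathcal A\|_{\rm op}. \tag{3}$$

Carlsson proved that every local minimizer of (3) is a local minimizer of $G(\operatorname{rank}X)+\theta^2F(X)$ with the same value, and that the two objectives have the same global minimizers ([2]; see [3, Theorem 2.1]). Problem (1) corresponds to $g_i=0$ for $i\le k$ and $g_i=\infty$ for $i>k$.

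## 2 Motivation

For a normalized Gaussian operator, $\delta_{2k}$ is of order $\sqrt{nk/m}$. If $s_i(X_0)=i^{-\alpha}$, the relative gap at the cut is about $\alpha/k$. One should therefore expect (2) to need $m\gtrsim nk^3$, although the model has fewer than $nk$ parameters.

To exclude local minimizers of high rank, [1] also combines $\|\mathcal A\|_{\rm op}<1$ with $\delta_{2k}<1/2$. Summing the lower RIP bound over the matrix units shows that this forces $m>n_1n_2/2$.

Some assumption has to replace (2), as the next example shows.

**Example 2.1.** Let $X_0=I_2$, $k=1$ and $\sigma=0$, and let $\mathcal A$ have standard Gaussian entries. With $E=I_2-X$, write
$$F(X)/m=\|E\|^2+m^{-1/2}\Gamma_m(E).$$
The quadratic form $\Gamma_m$ has a Gaussian limit with full support. So for large $m$, with probability bounded away from zero,
$$|\Gamma_m(E)-(E_{12}+E_{21})^2|\le\|E\|^2/4\quad\text{for all }E.$$
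Then $F/m\le1+\frac14m^{-1/2}$ at $\operatorname{diag}(1,0)$ and at $\operatorname{diag}(0,1)$.

On the set where $\operatorname{rank}X\le1$ and $X_{11}=X_{22}$ we have $\|E\|\ge1$. Equality holds at only two points, and there $(E_{12}+E_{21})^2=1$. Hence $F/m\ge1+\frac12m^{-1/2}$ on this set for large $m$. Each of the regions $X_{11}>X_{22}$ and $X_{11}<X_{22}$ therefore contains a local minimizer of (1).

In this example the tied singular values make up the whole residual. If the residual also has other sources, they act as noise and split the tie.

## 3 Theoretical Results

From now on the entries of $\mathcal A$ and $\xi$ are independent standard Gaussians, and $\sigma\ge0$. The letters $c,C$ denote positive absolute constants. The variable $\tau$ is exponential with mean one and independent of everything else.

### 3.1 How many local minima should we expect?

Let $\mathcal M\subset\mathbb R^N$ be a smooth submanifold and let $x_0\in\mathbb R^N$. Assume that
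$$\rho(x)=(\|x-x_0\|^2+\sigma^2)^{1/2}$$
is positive on $\mathcal M$. Let $A$ be a standard Gaussian $m\times N$ matrix, and put $b=Ax_0+\sigma\xi$ and $r=b-Ax$.

A *second-order point* is a point of $\mathcal M$ where $\|r\|^2$ has zero gradient and positive semidefinite Hessian along $\mathcal M$. Let $\mathcal S_m$ be the set of second-order points with $r\ne0$. Take an independent variable $y_m$ with the chi distribution on $m+1$ degrees of freedom, and attach to $x\in\mathcal S_m$ the quantities

$$v=y_m/\rho(x),\qquad\lambda=v\|r\|,\qquad z=x+A^Tr/\lambda. \tag{4}$$

When $\|r\|\approx\sqrt m\,\rho(x)$ we have $\lambda\approx m$, so $z$ is essentially the auxiliary point of [1].

For a symmetric $B$ with eigenvalues $\beta_j$, and $u\ge0$, define
$$P_u(B)=\prod_j\big((\beta_j)_+^2+u\big)^{1/2}.$$
Thus $P_0(B)$ equals $\det B$ if $B\succeq0$ and is zero otherwise.

**Theorem 3.1.** *Let $z_v=x_0+w/v$ with $w$ standard Gaussian. Let $\mathcal C_v$ be the set of nondegenerate critical points of $\frac12\|x-z_v\|^2$ on $\mathcal M$, and let $H_x$ be the Hessian at $x\in\mathcal C_v$. For every measurable $\Theta\ge0$ and every $\lambda_0>0$,*

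$$\sum_{m\ge1}\mathbb E\sum_{x\in\mathcal S_m}\Theta(x,z,v)\,1_{\lambda\ge\lambda_0}\le\int_0^\infty\mathbb E\sum_{x\in\mathcal C_v}\rho(x)^2\,\Theta(x,z_v,v)\,\frac{P_{6\tau/\lambda_0}(H_x)}{|\det H_x|}\;2v\,dv.$$

The proof is in Appendix B. No constant factor is lost: as $\lambda_0\to\infty$, the last quotient tends to one at a local minimum of the denoising problem and to zero at a saddle. The Hessian eigenvalues are blurred only at the scale $\lambda_0^{-1/2}\approx m^{-1/2}$, far below the RIP scale $\sqrt{nk/m}$.

### 3.2 Optimality without Separation

Let $X_0$ be any matrix, and write
$$s_i=s_i(X_0),\qquad\rho_k^2=\sigma^2+\sum_{i>k}s_i^2.$$
We describe the spectrum near the cut with two free parameters. Choose an integer $1\le\ell\le k$ with $k+\ell\le\min(n_1,n_2)$, and a resolution $0<\Delta\le s_{k+\ell}$. Put
$$\bar s=s_{k-\ell+1},\qquad q=\max_{s_{k+\ell}\le t\le\bar s}\#\{i:|s_i-t|\le\Delta\},$$
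and
$$\varepsilon^2=\bar s^{\,2}\Big(\frac q{\rho_k^2}+\frac{nk}{m_0\Delta^2}\Big)\log(k+q).$$

**Theorem 3.2.** *Suppose that*
$$m_0\ge C\,\frac{nk\,\rho_k^2}{\ell\,\Delta^2}, \tag{5}$$
*and draw $m$ uniformly from $\{m_0,\dots,2m_0-1\}$. With probability at least $1-C\varepsilon-8e^{-nk}$, the function $F$ has exactly one second-order point $\hat X$ on the manifold of rank $k$ matrices. This point is the global minimizer of (1) and its only local minimizer.*

The proof is in Appendix C. Condition (5) places the cut above the noise. The term $q\bar s^2/\rho_k^2$ compares the energy of a cluster with that of the residual, and Example 2.1 shows that it cannot be dropped. The difference $s_k-s_{k+1}$ does not appear.

By Markov's inequality, an average failure probability $p$ gives failure probability at most $\sqrt p$ for all but a fraction $\sqrt p$ of the sample sizes.

**Corollary 3.3.** *Let $m$ be drawn as above.*

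*(i) Let $s_i=i^{-\alpha}$ with $\alpha>1/2$ fixed, $2k\le\min(n_1,n_2)$ and $\sigma^2\le\sum_{i>k}s_i^2$. If $k\to\infty$ and $m_0/(nk\log^3k)\to\infty$, the conclusion of Theorem 3.2 holds with probability tending to one.*

*(ii) Let $X_0$ have rank $r_0\ge2k$ and nonzero singular values in $[s,2s]$, with ties allowed. If $r_0s^2\le\sigma^2\le cs^2m_0/n$, the conclusion fails with probability at most $C(s/\sigma)\sqrt{r_0\log r_0}+8e^{-nk}$.*

*Proof.* For (i), take $\ell=\lceil k/2\rceil$ and $\Delta=\omega s_{2k}$ with $\omega=(nk/m_0)^{1/3}$. With constants depending on $\alpha$, we have $\bar s\asymp s_{2k}$, $\rho_k^2\asymp ks_{2k}^2$ and $q\lesssim1+\omega k$. So (5) holds for small $\omega$, and $\varepsilon^2\lesssim(1/k+\omega)\log k\to0$.

For (ii), take $\ell=k$ and $\Delta=s/2$. Then $q\le r_0$, $\sigma^2\le\rho_k^2\le5\sigma^2$ and $nk/m_0\le cr_0s^2/\sigma^2$. ∎

At the largest noise level allowed in (ii), the first term of the bound is small as soon as $m_0\gg nr_0\log r_0$.

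### 3.3 Relaxations with Soft and Hard Constraints

An aim stated in [1] is that the relaxation should select a rank and return the exact best fit of that rank. Theorem 3.2 gives the following.

**Corollary 3.4.** *On the event of Theorem 3.2, for all $G$ and $\theta$ as in Section 1.1, every local minimizer of (3) that has rank $k$ equals $\hat X$. If $g_i=0$ for $i\le k$ and $g_i=\infty$ for $i>k$, then $\hat X$ is the global minimizer of (3) and its only local minimizer among matrices of any rank.*

*Proof.* By Carlsson's theorem, a rank $k$ local minimizer of (3) locally minimizes $F$ among matrices of rank $k$. It is therefore a second-order point. With the hard constraint, every local minimizer of (3) is a local minimizer of (1), and the global minimizers agree. ∎

## 4 Conclusions

Under the assumptions of Theorem 3.2, any method that reaches a local minimizer solves the rank constrained problem exactly, even if the spectrum has no gap. The mechanism is specific to matrices, whose singular vectors can rotate into each other. Under a cardinality constraint, generically every support carries its own local minimizer.

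We have not proved the result for each individual $m$, for a rank chosen after seeing the data, or for a cut inside the noise. We also give no bound on running times.

## A Preliminaries on Determinants and Singular Values

### A.1 Determinants with a Poisson sample size

**Lemma A.1.** *Let $W=\sum_{i\le\nu}\gamma_i\gamma_i^T$, where $\nu$ is Poisson with mean $\lambda$ and the $\gamma_i$ are independent $N(0,\Sigma)$ vectors with $\Sigma\preceq I$. For every symmetric $S$,*
$$\mathbb E\,P_0(W/\lambda+S)\le\mathbb E\,P_{6\tau/\lambda}(I+S).$$

*Proof.* Let $u>0$, let $B_+$ be the positive part of a symmetric $B$, and put $R=(B_+^2+uI)^{-1}$. The function $P_u$ is $C^1$ and monotone in the semidefinite order, with
$$P_u(B)=|\det(B_++\mathrm i\sqrt uI)|,\qquad\nabla P_u(B)=P_u(B)B_+R.$$
By monotonicity and the rank one update formula,
$$\frac{P_u(B+\gamma\gamma^T)}{P_u(B)}\le\big|1+\gamma^TB_+R\gamma-\mathrm i\sqrt u\,\gamma^TR\gamma\big|\le1+\gamma^TB_+R\gamma+\frac u2(\gamma^TR\gamma)^2.$$
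The last step uses that the real part is at least one.

For $\gamma\sim N(0,\Sigma)$ define
$$\mathcal L\Phi(B)=\mathbb E\big[\Phi(B+\gamma\gamma^T)-\Phi(B)-\gamma^T\nabla\Phi(B)\gamma\big].$$
Since $\mathbb E(\gamma^TR\gamma)^2\le3(\operatorname{tr}R)^2$, we get $\mathcal LP_u\le\frac{3u}2(\operatorname{tr}R)^2P_u$. On the other hand $uR\preceq I$, so
$$\partial_u(u\,\partial_uP_u)=\Big(\frac u4(\operatorname{tr}R)^2+\frac12\operatorname{tr}(R-uR^2)\Big)P_u\ge\frac16\mathcal LP_u.$$
Put $\Phi_t=\mathbb EP_u$ with $u=6t\tau$. Integration by parts in $u$ gives
$$\mathcal L\Phi_t\le6\,\mathbb E\,\partial_u(u\,\partial_uP_u)\le t^{-1}\mathbb E[u\,\partial_uP_u]=\partial_t\Phi_t.$$

Now let the $\gamma_i$ arrive at the times of a unit rate Poisson process, and let $W_t$ be the sum up to time $t$. The process $B_t=B+W_t-t\Sigma$ has generator $\mathcal L$. For $t>0$ the function $\Phi_t(B)$ is $C^1$, and it and its derivatives grow polynomially in $B$. By Dynkin's formula, $\mathbb E\Phi_{\lambda'-t}(B_t)$ is non-increasing on $[0,\lambda]$ for every $\lambda'>\lambda$. Since $P_0\le\Phi_t$, letting $\lambda'\downarrow\lambda$ gives $\mathbb EP_0(B_\lambda)\le\Phi_\lambda(B)$.

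Take $B=\lambda(\Sigma+S)\preceq\lambda(I+S)$ and rescale by $\lambda$. ∎

### A.2 Repulsion at a fixed index

Let $z_1>z_2>\dots$ be the singular values of $Z_0+\Xi$, where $Z_0$ is fixed and $\Xi$ is a standard Gaussian $n_1\times n_2$ matrix. Fix $D\ge\sqrt n$ and an integer $1\le Q\le\min(n_1,n_2)$.

Let $\mathcal G$ be the event that $z_k\ge6D$ and at most $Q$ of the $z_i$ lie within $4D$ of $z_k$. Put $\mathcal N=\{i:|z_i-z_k|\le D\}$ and $[k]=\{1,\dots,k\}$. For an index set $I$ of size $k$, define
$$\pi_I(u)=1_{\mathcal G}\,1_{I\triangle[k]\subset\mathcal N}\prod_{i\in\mathcal N\cap I,\ j\in\mathcal N\setminus I}\frac{\sqrt{(z_i-z_j)_+^2+u}}{|z_i-z_j|}.$$

**Lemma A.2.** *With $\kappa=uQ\log(2Q)$, we have $\sum_I\mathbb E\pi_I(u)\le1+C\sqrt\kappa\,e^{C\kappa}$.*

*Proof.* Each factor of $\pi_I$ is nonnegative, increasing and convex in $\sqrt u$, and hence so is $\pi_I$. Also $\sum_I\pi_I(0)=1_{\mathcal G}$. It is therefore enough to prove
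$$\sum_I\mathbb E\pi_I(u)\le Ce^{C\kappa}, \tag{6}$$
because convexity between $\kappa=0$ and $\kappa=1$ then gives the claim.

Let $K\ge3$ be an absolute constant, chosen in Step 4, and put $\eta=1/(K\sqrt Q)$. The constants in Steps 1–3 do not depend on $K$. Since $\p_I$ has at most $Q^2$ factors, for $u>u_1=(Q\eta)^2$ we have
$$\pi_I(u)\le(u/u_1)^{Q^2/2}\pi_I(u_1)\le e^{K^2uQ}\pi_I(u_1).$$
So we may assume that $L_0=\lceil\sqrt u/\eta\rceil$ lies in $[1,Q]$.

*Step 1: choosing which singular values to move.* Fix $I$ and work on the event $\pi_I(u)>0$. An *inversion* is a pair $i\in I$, $j\notin I$ with $i>j$. Let $\iota$ be the number of inversions. The *anchors* are $k$ and the elements of $I\triangle[k]$. Then $|I\triangle[k]|\le2\sqrt\iota$. Every inversion contains an anchor and has both indices in $\mathcal N$.

Let $L$ be the largest integer in $(L_0,Q]$ for which some anchor $a^*$ has at least $L$ singular values within $L\eta$ of $z_{a^*}$. If there is none, set $L=L_0$ and $a^*=k$. By maximality and the definition of $\mathcal G$, every anchor $a$ satisfies
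$$\#\{i:|z_i-z_a|\le t\}\le\max(L,t/\eta),\qquad0\le t\le3D. \tag{7}$$

Let $J$ consist of the anchors and all $i$ with $z_i$ within $L\eta$ of $z_k$ or $z_{a^*}$. Then $|J|\le2(L+\sqrt\iota)$, and $|z_i-z_k|\le2D$ for $i\in J$. Given $I$ and $L$, there are at most $(2\sqrt\iota+1)L^4$ possible sets $J$. Let $\mathcal F$ be the event on which $L$ and $J$ take given values.

Put $h=L/\sqrt Q=KL\eta$, so that $\sqrt u\le h/K$. Let $\mathcal P$ be the set of pairs $\{i,j\}$ that meet $J$ and have both $z_i$ and $z_j$ within $4D$ of $z_k$. Define
$$\Gamma(z)=\prod_{\{i,j\}\in\mathcal P}\frac{\sqrt{(z_i-z_j)^2+h^2}}{|z_i-z_j|}.$$

*Step 2: a pointwise bound.* For a pair in $\mathcal P$, divide its factor in $\pi_I$ (taken as one if absent) by its factor in $\Gamma$. This ratio is at most one. It is at most $1/K$ for an inversion, and at most $3/K$ if both values lie within $L\eta$ of $z_{a^*}$.

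The remaining factors of $\pi_I$ have $i=k-a$ and $j=k+a'$ outside $J$, with $1\le a,a'\le Q$. By (7), $z_i-z_j\ge(a+a')\eta$. Their product is at most $\exp(u\eta^{-2}\log2Q)=e^{K^2\kappa}$. Hence on $\mathcal F$,
$$\pi_I(u)\le e^{K^2\kappa}\,\Gamma(z)\cdot\begin{cases}K^{-\iota},&L=L_0,\\(3/K)^{\max(\iota,\,L^2/4)},&L>L_0.\end{cases} \tag{8}$$

*Step 3: the mean of $\Gamma$.* The ordered singular values have density
$$p(z)=\text{const}\cdot e^{-\|z\|^2/2}\,\Psi(z)\prod_{i<j}|z_i^2-z_j^2|\prod_iz_i^{|n_1-n_2|},$$
where $\Psi(z)$ is the average of $\exp\langle Z_0,U\operatorname{diag}(z)V^T\rangle$ over Haar distributed $U,V$. The function $\Psi$ is symmetric and log-convex. We use the same formula for unordered positive $z$, so $p$ has integral one over each ordering of the coordinates.

Put $\Lambda=\sqrt Q$, so $h\le\Lambda\le D$. For $i\in J$, draw independent Cauchy variables $\zeta_i$ of scale $h$. Whenever $|\zeta_i|>\Lambda$, replace $\zeta_i$ by an independent uniform point of $[-\Lambda,\Lambda]$. For $i\notin J$ set $\zeta_i=0$. For $i\in J$ and all real $x$,
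$$\mathbb E\zeta_i^2\le Ch\Lambda,\qquad\mathbb E\log(1+|\zeta_i|/h)\le C,$$
$$\mathbb E\log|x+\zeta_i|\ge\log\sqrt{x^2+h^2}-Ch/\Lambda. \tag{9}$$

The first two bounds are immediate. For (9), the unmodified Cauchy variable gives exactly $\log\sqrt{x^2+h^2}$. Replacement has probability at most $h/\Lambda$. Given replacement, the old mean is at most $\log(|x|+\Lambda)+C$ and the new mean is at least $\log(|x|+\Lambda)-C$.

We now bound $\mathbb E_\zeta\log p(z+\zeta)$ from below for $z\in\mathcal F$, one factor at a time.

- For $|z_i-z_j|$ with $\{i,j\}\in\mathcal P$, apply (9), twice if both indices move. There are at most $Q|J|$ such pairs. They gain $\log\Gamma(z)$ and lose at most $CQ|J|h/\Lambda=C|J|L$.
- Each $i\in J$ occurs in at most $n$ other linear factors, of the form $|z_i-z_j|$, $z_i+z_j$ or $z_i$. Each is at least $2D$ and receives a symmetric perturbation of at most half its size. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, they lose at most $C|J|nh\Lambda/D^2\le C|J|L$.
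- The Gaussian factor loses at most $C|J|L$. By Jensen's inequality, $\Psi$ loses nothing.

Thus
$$p(z)\Gamma(z)\le e^{C|J|L}\exp\mathbb E_\zeta\log p(z+\zeta). \tag{10}$$

Fix $\zeta$. By (7), sorting $z+\zeta$ moves coordinate $i\in J$ by at most $|J|+L+|\zeta_i|/\eta$ places. The other coordinates keep their relative order. Therefore $\mathcal F+\zeta$ meets at most
$$\mu(\zeta)=\prod_{i\in J}3\big(|J|+L+|\zeta_i|/\eta\big)$$
orderings, and $\int_{\mathcal F}p(z+\zeta)\,dz\le\mu(\zeta)$. Jensen's inequality gives
$$\int_{\mathcal F}\exp\mathbb E_\zeta\log\frac{p(z+\zeta)}{\mu(\zeta)}\,dz\le1.$$
Together with (10), this yields
$$\mathbb E[1_{\mathcal F}\Gamma]\le e^{C|J|L}\big(CK(|J|+L)\big)^{|J|}. \tag{11}$$

*Step 4: summation.* Put $T=L+\sqrt\iota$, so $|J|\le2T$. In both cases the last factor of (8) is at most $K^{L_0^2}(3/K)^{T^2/9}$. Sets $I$ with $\iota$ inversions correspond injectively to partitions of $\iota$, so there are at most $2^\iota$ of them. From (8) and (11),
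$$\sum_I\mathbb E\pi_I(u)\le e^{K^2\kappa}K^{L_0^2}\sum_{\iota\ge0,\ L\ge1}e^{C_0T^2}K^{2T}(3/K)^{T^2/9},$$
with $C_0$ independent of $K$. Choose $K$ so large that the series converges. Since $L_0^2\le2+2K^2uQ$, this proves (6). ∎

## B Proof of Theorem 3.1

Put $\tilde A=[A\ \ \xi]$ and $e=(x_0-x,\sigma)$. Then $r=\tilde Ae$ and $\|e\|=\rho(x)$. The map $x\mapsto e$ is an isometry onto a submanifold $\tilde{\mathcal M}\subset\mathbb R^{N+1}$, whose dimension we call $d$. For a vector $a$ in the normal space $N_e$, let $S_a$ be the Hessian at $e$ of the linear function $\langle a,\cdot\rangle$ on $\tilde{\mathcal M}$.

*Step 1: the Kac–Rice formula.* Fix $e$, and put $\hat e=e/\|e\|$ and $\hat r=r/\|r\|$. The ambient gradient of $\|\tilde Ae\|$ is $a=\tilde A^T\hat r$. Condition on $r$ and rotate $\mathbb R^m$ so that $\hat r$ is the first basis vector. This shows that the following are independent:

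- $\chi=\langle a,\hat e\rangle=\|r\|/\|e\|$, which has the chi density $c_m$ on $m$ degrees of freedom;
- $a-\chi\hat e$, which is standard Gaussian in $e^\perp$;
- the other $m-1$ rows, which are also standard Gaussian in $e^\perp$.

With $\varphi_j$ the standard Gaussian density in dimension $j$, the density of $a$ is
$$p_m(a)=c_m(\chi)\,\varphi_N(a-\chi\hat e).$$
The point $e$ is critical exactly when $a\in N_e$. The Hessian of $\|\tilde Ae\|$ there is
$$W_{m-1}/\langle a,e\rangle+S_a,$$
where $W_{m-1}$ is the sum of the outer products of the tangential parts of the other rows. These parts have a covariance $\Sigma\preceq I$ that does not depend on $m$.

Where $r\ne0$, the gradient along $\tilde{\mathcal M}$ is a submersion as a function of $\tilde A$. The pairs $(e,\tilde A)$ at which it vanishes therefore form a manifold. The area and coarea formulas for the two projections of this manifold [19, Chapter 13] give the Kac–Rice identity
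$$\mathbb E\sum_{x\in\mathcal S_m}\psi(e,a)=\int_{\tilde{\mathcal M}}\int_{N_e}\psi(e,a)\,p_m(a)\,\mathbb EP_0\Big(\frac{W_{m-1}}{\langle a,e\rangle}+S_a\Big)\,da\,de \tag{12}$$
for every measurable $\psi\ge0$.

*Step 2: summing over $m$.* By the duplication formula for the gamma function, for $\chi,y>0$,
$$c_m(\chi)\,c_{m+1}(y)=\sqrt{\frac2\pi}\,\frac{\chi^{m-1}y^me^{-(\chi^2+y^2)/2}}{(m-1)!}=2y\,\varphi_1(\chi-y)\,e^{-\chi y}\frac{(\chi y)^{m-1}}{(m-1)!}.$$
Substitute $y=v\|e\|$. Then $\chi y=v\langle a,e\rangle$ is the number $\lambda$ in (4), and
$$p_m(a)\,c_{m+1}(y)\,dy=\varphi_{N+1}(a-ve)\,e^{-\lambda}\frac{\lambda^{m-1}}{(m-1)!}\,\|e\|^2\,2v\,dv.$$
Both $z$ and $\lambda$ are functions of $(e,a,v)$ alone.

Apply (12) with $\psi=\Theta\,1_{\lambda\ge\lambda_0}$, integrate over $y_m$, and sum over $m$. In this sum $m-1$ becomes a Poisson variable with mean $\lambda$. By Lemma A.1, the left side of the theorem is at most
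$$\int_0^\infty\int_{\tilde{\mathcal M}}\int_{N_e}\|e\|^2\,\Theta\,\varphi_{N+1}(a-ve)\,v^d\,\mathbb EP_{6\tau/\lambda_0}(I+S_a/v)\,da\,de\;2v\,dv.$$

*Step 3: the denoising problem.* For fixed $v$, the map $(e,a)\mapsto\tilde w=a-ve$ on the normal bundle has Jacobian $v^d|\det(I+S_a/v)|$. For given $(e,a)$ this vanishes for only finitely many $v$, so the degenerate set does not contribute.

Let $w$ denote the first $N$ coordinates of $\tilde w$. Then $z=x_0+w/v$. The preimages of $\tilde w$ are exactly the critical points of $\frac12\|x-z\|^2$ on $\mathcal M$, and their Hessians are $I+S_a/v$. The area formula now gives the right side of the theorem. ∎

## C Proof of Theorem 3.2

Put $\delta=C_1\sqrt{nk/m_0}$ with $C_1$ a large constant. We may assume that $\varepsilon$ is small, and in particular that $\delta\le\Delta/(100\bar s)\le1/100$. We apply Theorem 3.1 to the manifold of rank $k$ matrices, on which $\rho(X)\ge\rho_k>0$.

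*Step 1: a restricted isometry.* Let
$$\mathcal V_j=\{(tX_0-H,\,t\sigma):t\in\mathbb R,\ \operatorname{rank}H\le j\},$$
and let $X_0^{(j)}$ be a best rank $j$ approximation of $X_0$. By the Eckart–Young theorem, a unit vector in $\mathcal V_{4k}$ is the sum of two terms: a multiple of $(X_0-X_0^{(4k)},\sigma)$ of norm at most one, and a matrix of rank at most $8k$ and norm at most two. These unit vectors therefore have Gaussian width at most $C\sqrt{nk}$.

Gordon's theorem [12] states that, on a set of unit vectors of width $\omega$, we have $|\|\tilde Ae\|-\sqrt m|\le\omega+1+t$ with probability at least $1-2e^{-t^2/2}$. By polarization and concentration of $y_m$, for each $m\ge m_0$ there is an event $\Omega_m$ of probability at least $1-4e^{-nk}$ on which
$$|y_m^2/m-1|\le\delta,\qquad|\langle\tilde Ae,\tilde Ae'\rangle/m-\langle e,e'\rangle|\le\delta\|e\|\|e'\|\quad(e,e'\in\mathcal V_{2k}). \tag{13}$$
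On $\Omega_m$ the objective of (1) is coercive, so a global minimizer exists.

*Step 2: locating the second-order points.* Work on $\Omega_m$ with $m_0\le m<2m_0$. Let $X$ be a second-order point of rank $k$, or a local minimizer of (1) of smaller rank. Put $E=X_0-X$ and $Y=\mathcal A^*(b-\mathcal AX)/m$.

If $\operatorname{rank}X<k$, then $Y=0$. Otherwise $X^TY=0$ and $YX^T=0$, and we argue as in [9]. Suppose $Y\ne0$. Let $(p_0,p_0')$ be the $k$th singular pair of $X$, and let $(p_1,p_1')$ be the top singular pair of $Y$. Replace $p_0p_0'^T$ in $X$ by $(p_0+tp_1)(p_0'+tp_1')^T$. The coefficient of $t^2$ in $F$ is nonnegative, so (13) gives
$$s_1(Y)\le(1+\delta)s_k(X).$$

In every case $X$ is thus a best rank $k$ approximation of $X+Y/(1+\delta)$. With $H=X_0^{(k)}-X$, this implies $2\langle Y,H\rangle\le(1+\delta)\|H\|^2$. Using (13) and $\|H\|\le2\rho(X)$,
$$\rho(X)^2-\rho_k^2=2\langle E,H\rangle-\|H\|^2\le\delta\|H\|^2+2\delta\rho(X)\|H\|\le8\delta\rho(X)^2.$$

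The quantities in (4) satisfy $|\lambda/m-1|\le\delta$ and $Z=X+(m/\lambda)Y$. Hence
$$Z-X_0=\frac m\lambda(Y-E)+\Big(\frac m\lambda-1\Big)E.$$
By (13), the inner product of $Z-X_0$ with any unit matrix of rank at most $k$ is at most $3\delta\rho_k$. We conclude that $\lambda\ge m_0/2$ and that

- (a) $\rho(X)^2\le(1+9\delta)\rho_k^2$;
- (b) $(1-9\delta)m_0\le\rho_k^2v^2\le2(1+\delta)m_0$;
- (c) $s_j(Z-X_0)\le3\delta\rho_k/\sqrt j$ for $j\le k$;
- (d) $s_1(Z-X)\le(1+3\delta)s_k(X)$.

Put $j_0=\lceil(12\delta\rho_k/\Delta)^2\rceil$. By (5) we have $j_0\le\ell$, and (c) gives
$$s_{j_0}(Z-X_0)\le\Delta/4. \tag{14}$$
If $\operatorname{rank}X<k$, then $Z=X$ and $s_\ell(X-X_0)\ge s_{k+\ell}\ge\Delta$, contradicting (14). So on $\Omega_m$ every local minimizer of (1) is a second-order point of rank $k$. By (13), $r\ne0$ at every rank $k$ matrix, so all second-order points belong to $\mathcal S_m$.

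Let $\Theta$ be the indicator of (a)–(d), and take $\lambda_0=m_0/2$. Theorem 3.1, with (a) and (b), gives
$$\frac1{m_0}\sum_{m=m_0}^{2m_0-1}\mathbb E\big[1_{\Omega_m}|\mathcal S_m|\big]\le(1+C\delta)\sup_v\mathbb E\sum_{X\in\mathcal C_v}\Theta\,\frac{P_{12\tau/m_0}(H_X)}{|\det H_X|}, \tag{15}$$
where $v$ ranges over the interval in (b).

*Step 3: the spectrum near the cut.* Fix such a $v$. Now $Z=X_0+\Xi/v$ with $\Xi$ standard Gaussian. Put
$$z_i=v\,s_i(Z),\qquad D=v\Delta/8,\qquad Q=\min(q+2j_0-2,\,n_1,\,n_2).$$
By (5) and (b), $D\ge\sqrt n$.

Suppose that $\Theta=1$ at some critical point. Then (14) and Weyl's inequalities give
$$s_{i+j_0-1}(Z)\le s_i+\Delta/4,\qquad s_{i+j_0-1}\le s_i(Z)+\Delta/4.$$
So $s_k(Z)$ is within $\Delta/4$ of some $t\in[s_{k+\ell},\bar s]$. In particular $z_k\ge6D$ and $z_k+D\le2v\bar s$.

Take the interval of indices with $|z_i-z_k|\le4D$, and discard its first and last $j_0-1$ elements. Each remaining index has $|s_i-t|\le\Delta$. The interval thus has at most $Q$ elements, and the event $\mathcal G$ of Lemma A.2 holds.

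*Step 4: the Hessians.* Almost surely, the critical points are the sums of $k$ singular components of $Z$, indexed by sets $I$. In the singular bases, with the indices in $I$ placed first, nearby rank $k$ matrices have the form
$$\begin{pmatrix}U&B\\B'&B'U^{-1}B\end{pmatrix}.$$
In these coordinates the quadratic part of $\frac12\|X-Z\|^2$ is half the squared norm of the increment of $(U,B,B')$, minus $\sum_{i\in I,\,j\notin I}(z_j/z_i)B_{ij}B'_{ji}$. The eigenvalues of $H_X$ are therefore $1\pm z_j/z_i$ for $i\in I$ and $j\notin I$, together with copies of $1$. There are at most $nk$ of them.

Since $3\delta z_k\le D/2$, condition (d) implies
$$z_i\ge z_k-D/2\quad(i\in I),\qquad z_j\le z_k+D/2\quad(j\notin I).$$
Hence $I\triangle[k]\subset\mathcal N$. Moreover, every eigenvalue other than those of the form $1-z_j/z_i$ with $i,j\in\mathcal N$ is at least
$$\frac{D/2}{z_k+D}\ge\frac\Delta{32\bar s}.$$
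Together these eigenvalues contribute to the quotient in (15) a factor of at most
$$\exp\Big(C\tau\frac{nk\,\bar s^2}{m_0\Delta^2}\Big)\le e^{C\varepsilon^2\tau}.$$

For $i\in\mathcal N$ we have $12z_i^2/m_0\le144\bar s^2/\rho_k^2$. The remaining eigenvalues therefore contribute at most $\pi_I(u)$, with $u=144\tau\bar s^2/\rho_k^2$. Since
$$Q\le q+\frac{Cnk\rho_k^2}{m_0\Delta^2}\qquad\text{and}\qquad Q\le q+2k,$$
we have $uQ\log(2Q)\le C\varepsilon^2\tau$. Apply Lemma A.2 conditionally on $\tau$. For small $\varepsilon$, the right side of (15) is at most
$$(1+C\delta)\,\mathbb E\big[(1+C\varepsilon\sqrt\tau)\,e^{C\varepsilon^2\tau}\big]\le1+C\varepsilon.$$

*Step 5: uniqueness.* On $\Omega_m$ the global minimizer lies in $\mathcal S_m$, so $|\mathcal S_m|\ge1$. With $m$ drawn uniformly,
$$\mathbb P\big(\Omega_m,\ |\mathcal S_m|\ge2\big)\le\mathbb E\big[1_{\Omega_m}|\mathcal S_m|\big]-\mathbb P(\Omega_m)\le C\varepsilon+4e^{-nk}.$$
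Adding the probability that $\Omega_m$ fails completes the proof. ∎
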